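# Decidability of Dolev–Yao Privacy for Fully Replicated, Well-Typed Protocols with Bounded Freshness

Claude

*Autonomous unpublished manuscript*

## Abstract

Boureanu, Ramanujam and Swain study secrecy in a Dolev–Yao model where every role is a finite script run by arbitrarily many agents, nonces come from finite pools, and inputs are well-typed. They leave open privacy properties, equational theories and compound keys. We treat all three, taking privacy to be **trace equivalence** and making no determinacy assumption.

Our main result is a rigidity theorem. Under bounded freshness, two protocols in which all roles are replicated are trace equivalent if and only if a *single* isomorphism of intruder knowledge turns one into the other. This holds for every equational theory and needs no typing. For well-typed protocols, trace equivalence is therefore decidable whenever deduction and static equivalence are. For the standard primitives it is EXPTIME-complete, like secrecy. Well-typed protocols also have a doubly exponential cut-off on the number of agents, and doubly exponentially many can be needed.

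Three neighbouring problems are undecidable, even with atomic messages and no nonces: trace inclusion, equivalence when one role has a single agent, and equivalence at each system size separately. The last coincides with trace equivalence when each session starts on a channel reserved for its role.

## 1. Introduction

**Context and motivation.** Secrecy in the Dolev–Yao model [DY83] becomes decidable once the supply of nonces and the size of messages are both bounded [DLMS04]. Boureanu, Ramanujam and Swain [BRS26] recast this regime as a parameterised system. Each role has arbitrarily many agents, which share a finite pool of nonces, and the intruder respects types. They ask how many agents an attack needs. They also observe that their ordering on states does not apply to privacy, which compares two systems, and that their collapse does not extend to equational theories or compound keys.

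**Classical routes to deciding privacy.** Anonymity, vote privacy and strong secrecy are usually expressed as trace equivalences. The decision procedures that we know for unboundedly many sessions all assume *determinacy*: what the intruder does fixes the state of the protocol, typically because every session has its own channel. The assumption fails when agents are anonymous or make hidden choices. Picking a nonce from a finite pool is already such a choice.

**The obstacle.** Without determinacy, bounding nonces and messages does not make the problem finite-state. The intruder can count messages, so the number of agents waiting at each step matters. Section 9 shows that these numbers suffice to encode an undecidable problem. Moreover, different runs may be matched using different correspondences between messages.

**From runs to structure.** We show that the last freedom is never needed when all roles are replicated. Bounded freshness lets honest agents repeat old messages. The intruder can use such repetitions to exhaust the agents that could cover for a wrong correspondence. A correspondence that survives all these tests works for every run.

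**Contribution.** Roles have bounded length and communicate only through the intruder. Freshness is bounded, and every role is replicated unless stated otherwise.

1. *Rigidity* (Theorem 6.5). Two protocols are trace equivalent if and only if one isomorphism of messages translates one into the other. The intruder is unrestricted and the primitives are arbitrary.
2. *Decidability* (Theorems 7.1 and 7.2). Trace equivalence of well-typed protocols is decidable whenever deduction and static equivalence are. It is also decidable for nondeterministic ping-pong protocols over unary operators, without typing or any bound on messages.
3. *Cut-off* (Theorem 8.1). Inequivalent well-typed protocols are separated by a run with at most doubly exponentially many agents, and this order of growth is attained.
4. *Complexity* (Theorem 8.3). For well-typed protocols over the standard primitives, with compound keys, the problem is EXPTIME-complete. The upper bound uses Babai's graph isomorphism algorithm.
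5. *Limits* (Theorem 9.1). The last three problems in the table are undecidable.

| Problem (well-typed, bounded freshness, standard primitives) | Status |
|---|---|
| Secrecy | EXPTIME-complete [DLMS04] |
| Trace equivalence | **EXPTIME-complete** |
| Equivalence at each size, session starts visible | **in EXPTIME** |
| Equivalence at each size, in general | **undecidable** |
| Trace equivalence, one role not replicated | **undecidable** |
| Trace inclusion | **undecidable** |

## 2. Related Work

### 2.1 Deciding Dolev–Yao Equivalences

The closest result is due to Chrétien, Cortier and Delaune [CCD14]. They decide trace equivalence with unboundedly many sessions for nonce-free, type-compliant protocols that are *simple*, a syntactic form of determinacy. Fresh nonces were later added under an acyclicity condition [CCD15a, CDS21]. Deterministic ping-pong protocols were handled through pushdown automata [CCD15b]. These works allow an untyped intruder, so Theorem 7.1 does not contain them. On the other hand, it needs neither determinacy nor a fixed set of primitives. See [CKR20] for a survey.

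Without determinacy, decision procedures are known for a bounded number of sessions [CCLD11, CKR18]. Diff-equivalence [BAF08], equivalence by session [CKR19] and the message bijections of HyperCryptis [DA26] prove equivalence by exhibiting a structural correspondence. That such a correspondence suffices is the easy half of our theorem. To our knowledge, the converse is new.

### 2.2 Parameterised and Infinite-State Verification

We take our setting from [BRS26], but use none of its theorems. Hirschkoff and Pous [HP10] characterise strong bisimilarity for a fragment of CCS with top-level replication. There, actions are observed directly, so no correspondence between messages has to be found. Hirshfeld [Hir93] proved trace equivalence undecidable for basic parallel processes. Section 9 borrows from that line of work the idea that comparing two systems can enforce a synchronisation that neither can perform. Our roles, unlike his processes, have no recursion.

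Sections 3 and 4 set up the model, and Section 5 gives two examples. Section 6 proves rigidity. Section 7 derives decidability, and Section 8 the cut-off and the complexity. Section 9 proves the undecidability results.

## 3. Preliminaries

### 3.1 Messages, Deduction and Static Equivalence

A *message algebra* is a countable set of messages with countably many partial operations available to the intruder. Public constants are nullary operations. Ground terms modulo any equational theory form such an algebra.

We write $\mathsf{DY}(S)$ for the closure of $S$ under the operations, and call its members *deducible* from $S$. An *isomorphism* between closed sets is a bijection $\beta$ such that $f(\bar m)$ is defined exactly when $f(\beta\bar m)$ is, and then $\beta(f(\bar m))=f(\beta\bar m)$.

A *recipe* is a term built from operations and variables $w_1,w_2,\dots$. It is evaluated on a sequence of messages by reading $w_i$ as the $i$-th message. Two sequences $(m_i)$ and $(m'_i)$ of the same length are *statically equivalent* [AF01] if the same recipes are defined on them and the same pairs of recipes have equal values. Equivalently, $m_i\mapsto m_i'$ extends to an isomorphism of their closures: send the value of each recipe on the first sequence to its value on the second.

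The *standard algebra* consists of the terms built from finitely many atoms, public or private, with the constructors $\langle\cdot,\cdot\rangle$, $\mathsf{senc}$, $\mathsf{aenc}$, $\mathsf{pk}$ and $\mathsf{hash}$. Keys are arbitrary terms. Its operations are the public atoms, the constructors, the two projections, and
$$\mathsf{sdec}(\mathsf{senc}(m,k),k)=m,\qquad \mathsf{adec}(\mathsf{aenc}(m,\mathsf{pk}(k)),k)=m.$$
The four destructors are undefined on other arguments. Deducibility in this algebra is decidable in polynomial time, by the usual saturation of subterms.

### 3.2 Results Used Without Proof

- **(F1)** Isomorphism of $n$-vertex graphs is decidable in time $\exp((\log n)^{O(1)})$ [Bab16].
- **(F2)** It is EXPTIME-hard to decide whether a given Datalog program over the constants $0,1$ derives a given ground fact [DEGV01].
- **(F3)** Call a finite automaton with integer weights on its transitions *universal* if every word has an accepting path of total weight at least $0$. Universality is undecidable [Kro94, ABK22].
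- **(F4)** The graph reachable from a given word under a finite labelled prefix-rewriting system is effectively equational [Cau92], and isomorphism of equational graphs is decidable [Cou90].

## 4. Protocol Model & Parameterised Privacy

### 4.1 Roles

An *action* is an output $c!m$ or an input $c?m$, where $c$ is one of finitely many public channels. A *role* is a nonempty, prefix-closed set of words of actions, of bounded length. A *protocol* is a finite family of roles. Throughout, $\ell\ge1$ bounds the length of the role words under discussion.

Any loop-free process denotes a role, including processes with else-branches, choice and parallel composition. Initial intruder knowledge is supplied by a role that outputs it. When we list the words of a role, their prefixes are understood.

**Definition 4.1.** A protocol has *bounded freshness* if, for each role $X$ and each $x\in X$, there are only finitely many outputs $\alpha$ with $x\alpha\in X$. It is *well-typed* if, moreover, its roles are finite sets.

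The first condition holds when agents pick their nonces from finite pools, since an output is then determined by earlier inputs and finitely many choices. It does not restrict inputs. The second holds when, as in [BRS26], there are finitely many atoms and every variable has a type that fixes the shape of its values.

For complexity bounds, a well-typed role is given by a *description*. This is a finite tree whose edges carry an action with variables and a guard, which is a Boolean combination of equations. Each variable ranges over a listed set of atoms. The role consists of the instances of paths from the root that satisfy their guards. Descriptions of size $s$ have $\ell\le s$ and $2^{\mathrm{poly}(s)}$ role words.

### 4.2 Runs and Privacy

Let $\mathsf{Sh}(P)$ be the set of interleavings of finitely many role words of $P$, with repetitions allowed. It is closed under prefixes and interleaving. A *parse* of a word partitions its positions into *sessions*, each spelling a word of a specified role. Each session is executed by one agent.

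A word is *feasible* if each input message is deducible from the earlier output messages. A *run* of $P$ is a feasible word of $\mathsf{Sh}(P)$. The concatenation of two runs is a run. For $n=(n_X)_X$, the *system of size $n$* consists of the runs that have a parse with at most $n_X$ sessions of each role $X$.

Two words are *indistinguishable*, written $u\sim u'$, if they have the same sequence of channels and directions, and their message sequences are statically equivalent. Feasibility is invariant under $\sim$. So is the pattern of which positions carry equal actions.

**Definition 4.2.** We write $P\sqsubseteq Q$ if every run of $P$ is indistinguishable from a run of $Q$. The protocols are *trace equivalent*, written $P\approx Q$, if $P\sqsubseteq Q$ and $Q\sqsubseteq P$. A run of either protocol that has no match in the other is *distinguishing*.

This is the usual trace equivalence between the replicated roles, with all communication passing through the intruder. Indeed, two runs are indistinguishable exactly when they use the same channels and directions, their outputs are statically equivalent, and their inputs are produced by the same recipes.

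If $P$ and $Q$ have the same role names, one can also ask that their systems of size $n$ be equivalent for every $n$. We call this stronger property *equivalence at each size*.

### 4.3 Reachable Actions

Let $A_P$ be the set of actions that occur in runs of $P$. Let $K_P$ be the closure under $\mathsf{DY}$ of their messages, and let
$$W_P=\{x\in\mathsf{Sh}(P): \text{all messages of } x \text{ lie in } K_P\}.$$
Call a set $A$ of actions *saturated* for $P$ if it has the following property. Whenever $x\alpha$ is a role word with $x\in A^*$, and $\alpha$ is an output or an input deducible from the messages of $A$, then $\alpha\in A$.

**Lemma 4.3.** $W_P=\mathsf{Sh}(P)\cap A_P^*$, and $A_P$ is the least saturated set.

*Proof.* Runs can be concatenated, so any finite subset of $K_P$ is deducible from the outputs of one run $r$. Hence, if all inputs of $x\in\mathsf{Sh}(P)$ lie in $K_P$, then $rx$ is a run for a suitable $r$, and $x\in A_P^*$. This gives the first claim and shows that $A_P$ is saturated.

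Let $A$ be saturated, and suppose that some run has a first action $\alpha$ outside $A$. Its session, cut at $\alpha$, is a role word $x\alpha$ with $x\in A^*$. If $\alpha$ is an input, it is deducible from earlier outputs, which lie in $A$. So $\alpha\in A$, a contradiction. ∎

## 5. Two Examples

### 5.1 Example 1: One Correspondence for All Runs

Two voters $i\in\{a,b\}$ repeatedly send ballots $\mathsf{senc}(\langle v_i,n\rangle,\kappa_i)$, where $n$ comes from a pool and $\kappa_i$ is private. A tallying role receives one ballot under each key and publishes the two votes in either order. In $P$ the votes $(v_a,v_b)$ are $(0,1)$, and in $Q$ they are $(1,0)$.

Flip the vote inside every ballot, and fix the public atoms $0$ and $1$. This defines an isomorphism $K_P\to K_Q$. It maps tallying sessions to tallying sessions, because both orders of publication are allowed. Applied to a run of $P$, it gives a matching run of $Q$, and its inverse does the converse. So $P\approx Q$.

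### 5.2 Example 2: A Different Correspondence for Each Short Run

Let $Z$ be a set of $D\ge2$ private atoms, or of $D$ ciphertexts under one private key. Two sequences over $Z$ are statically equivalent exactly when they differ by a permutation of $Z$. Fix $z_0\in Z$ and consider the one-role protocols
$$P:\ \ c!z\quad(z\in Z),\qquad\qquad Q:\ \ c!z\cdot c!z'\quad(z\in Z\setminus\{z_0\},\ z'\in Z).$$

**Proposition 5.1.** $P\not\approx Q$, and a smallest distinguishing run has exactly $2^D-1$ agents.

*Proof.* Every word over $Z$ is a run of $P$, with one agent per letter. In $Q$, each $z_0$ must complete a session begun by an earlier, different letter. So a word is a run of $Q$ exactly when $z_0$ has a strict majority in none of its prefixes. Hence a word is distinguishing exactly when *every* letter of $Z$ has a strict majority in some prefix.

Take such a word. Order the letters by the length of the first prefix in which they have the majority, and let $c_j$ count the $j$-th letter in its prefix. Then $c_j>c_1+\dots+c_{j-1}$, so $c_j\ge2^{j-1}$ and the word has length at least $2^D-1$. Blocks of distinct letters of lengths $1,2,\dots,2^{D-1}$ attain this. ∎

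Here agents that have already started cover for a message that no new agent can send first. The next section shows that such cover can always be exhausted.

## 6. Translations & the Rigidity Theorem

### 6.1 Translations

A *translation* from $P$ to $Q$ is an isomorphism $\beta:K_P\to K_Q$ with $\beta(W_P)=W_Q$, where $\beta$ acts on words message by message. Write $W_P^{\le\ell}$ for the words of $W_P$ of length at most $\ell$.

**Lemma 6.1.** An isomorphism $\beta:K_P\to K_Q$ is a translation if and only if $\beta(W_P^{\le\ell})=W_Q^{\le\ell}$. If a translation exists, then $P\approx Q$.

*Proof.* $W_P$ is the set of interleavings of words of $W_P^{\le\ell}$, and likewise for $Q$. This gives the first claim. If $u$ is a run of $P$, then $\beta(u)\in\mathsf{Sh}(Q)$ and $\beta(u)\sim u$. So $\beta(u)$ is feasible and matches $u$. The same applies to $\beta^{-1}$. ∎

### 6.2 Explanations

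For the rest of this section, $P$ and $Q$ have bounded freshness. A *history* is a run of $P$ or of $Q$, tagged with the protocol it belongs to. We write $\mathsf{Sh}_e$ for $\mathsf{Sh}(P)$ or $\mathsf{Sh}(Q)$, according to the tag of the history $e$.

The *explanations* of a history $u$ are the histories $e\sim u$, of either protocol. They form a set $E(u)$, which contains $u$. A history $u'$ *continues* $u$ if its prefix of length $|u|$ lies in $E(u)$. This relation is transitive. If $u'$ continues $u$, then so does every explanation of $u'$.

**Lemma 6.2.** $E(u)$ is finite.

*Proof.* By induction on $|u|$, it suffices to show that an explanation $e$ of all but the last action has finitely many completions. If the last action is an input, a recipe for it in $u$ determines it from $e$. If it is an output, it extends the empty word of a role or a session in one of the finitely many parses of $e$. Bounded freshness leaves finitely many choices. ∎

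### 6.3 Exhausting Old Sessions

Let $v=i_1\cdots i_r$ be a word whose letters are positions of $u$. For $e\in E(u)$, let $e[v]$ be the word formed by the actions of $e$ at positions $i_1,\dots,i_r$. We say that $e$ *accepts* $v$ if $e[v]\in\mathsf{Sh}_e$, that is, if new agents alone can perform these actions.

The history $u$ *settles* $v$ if all its explanations accept $v$, or none does. Every continuation of $u$ then settles $v$ as well. Below, subwords need not be contiguous.

**Lemma 6.3 (Exhaustion).** Let $1\le|v|\le\ell$, and suppose that $u$ settles every proper subword of $v$. Then some continuation of $u$ of length at most $2\ell|u|$ settles $v$.

*Proof.* Split $E(u)$ into the set $G$ of explanations that accept $v$ and the set $B$ of those that do not. We may assume that both are nonempty.

*Step 1: replaying actions.* For a word $y$ over the positions of $u$, say that $e\in E(u)$ *survives* $y$ if $e\cdot e[y]\in\mathsf{Sh}_e$. The words $e\cdot e[y]$, for $e\in E(u)$, only repeat earlier actions, so they are feasible and pairwise indistinguishable. Equality of actions is invariant under $\sim$. Hence, if $e$ survives $y$, the explanations of $e\cdot e[y]$ are exactly the words $e'\cdot e'[y]$ for the survivors $e'$. It therefore suffices to find a short $y$ whose survivors form a nonempty subset of $G$ or of $B$.

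*Step 2: the test.* Call a subword of $v$ *foreign* if the members of $B$ do not accept it. By hypothesis, they all agree on this. The word $v$ is foreign, and the empty word is not.

We build $y=x_1x_2\cdots$ in rounds. As long as both $G$ and $B$ contain a survivor of $x_1\cdots x_j$, let $x_{j+1}$ be a *shortest* foreign word such that some explanation survives $x_1\cdots x_{j+1}$. There is such a word, because a survivor in $G$ still survives when $v$ is appended.

*Step 3: members of $B$ start no new session.* Suppose that $e\in B$ survives $x_1\cdots x_j$, and take any parse of $e\cdot e[x_1\cdots x_j]$. We claim that all its sessions begin within $e$.

Suppose instead that one begins in block $i$, and restrict the parse to the prefix ending with that block. Split $x_i$ into the subword $x^{\mathrm{new}}$ performed by sessions that begin in block $i$, and the remaining subword $x^{\mathrm{old}}$. Those sessions show that $e$ accepts $x^{\mathrm{new}}$. Deleting them shows that $e$ survives $x_1\cdots x_{i-1}x^{\mathrm{old}}$.

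Now $x^{\mathrm{old}}$ is a subword of $v$ shorter than $x_i$. By the choice of $x_i$, it is not foreign, so $e$ accepts it. Then $e$ accepts $x_i$, which is an interleaving of $x^{\mathrm{old}}$ and $x^{\mathrm{new}}$. But $x_i$ is foreign. This proves the claim.

*Step 4: termination.* While some member of $B$ survives, its parse has at most $|u|$ sessions, so $|u|+|x_1\cdots x_j|\le\ell|u|$. Each round adds between $1$ and $\ell$ letters and leaves a survivor. The construction therefore stops, with $|u|+|y|\le\ell|u|+\ell\le2\ell|u|$. ∎

### 6.4 Eliciting All Actions

**Lemma 6.4 (Saturation).** Let $\mathcal R$ be a finite set of recipes over the positions of a history $u$. Some continuation $u'$ of $u$ has the following property. If $e\in E(u')$, and $x$ is a role word of the protocol of $e$ whose inputs are all values on $e$ of recipes in $\mathcal R$, then every action of $x$ occurs in $e$.

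*Proof.* Call a continuation of $u$ *limited* if each input after position $|u|$ is the value of a recipe in $\mathcal R$. The history $u$ is limited, and the property is invariant under $\sim$.

By Lemma 6.2, only finitely many input actions occur in limited continuations. By bounded freshness, only finitely many role words have all their inputs among these. So only finitely many actions occur in limited continuations.

Choose a limited $u'$ with the largest number of distinct actions. Let $e$ and $x$ be as in the statement. Then $e$ has as many distinct actions as $u'$, and $ex$ is again a limited continuation. So $x$ contributes no new action. ∎

### 6.5 Rigidity

**Theorem 6.5 (Rigidity).** Let $P$ and $Q$ be protocols with bounded freshness, over any message algebra. Then $P\approx Q$ if and only if there is a translation from $P$ to $Q$.

*Proof.* One direction is Lemma 6.1. Assume $P\approx Q$, and enumerate all recipes as $R_1,R_2,\dots$. Let $u_0$ be empty, and obtain $u_{t+1}$ from $u_t$ in two stages.

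1. Apply Lemma 6.3 to every nonempty word of length at most $\ell$ over the positions of $u_t$, in order of increasing length.
2. Apply Lemma 6.4 with those of $R_1,\dots,R_t$ that mention only positions of $u_t$.

Each $E(u_t)$ is finite. Since $P\approx Q$, it contains runs of both protocols. By König's lemma, there are runs $e_t\in E(u_t)$ of $P$, each a prefix of the next, and likewise runs $f_t\in E(u_t)$ of $Q$. Let $e$ and $f$ be their limits, which are finite or infinite words. A recipe mentions finitely many positions, so $e\sim f$.

The set of actions of $e$ is saturated. Indeed, let $x\alpha$ be as in the definition of saturation. Each input of $x\alpha$ is the value of some recipe on $e$. For large $t$, all these recipes are used in stage 2, so $\alpha$ occurs in $e_{t+1}$. By Lemma 4.3, the actions of $e$ are exactly $A_P$. Similarly, those of $f$ are exactly $A_Q$.

Since $e\sim f$, matching their messages position by position extends to an isomorphism $\beta:K_P\to K_Q$. The words over $A_P$ of length at most $\ell$ are the words $e[v]$ with $|v|\le\ell$. Those over $A_Q$ are their images $f[v]=\beta(e[v])$. Each such $v$ is settled by some $u_t$, so
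$$e[v]\in\mathsf{Sh}(P)\iff f[v]\in\mathsf{Sh}(Q).$$
By Lemmas 4.3 and 6.1, $\beta$ is a translation. ∎

Two protocols with the same role names have *visible starts* if there are distinct channels $c_X$ such that, in both, every nonempty word of role $X$ begins on $c_X$, and these channels occur nowhere else.

**Corollary 6.6.** For protocols with bounded freshness and visible starts, trace equivalence coincides with equivalence at each size.

*Proof.* In every parse of a run, the number of sessions of role $X$ is the number of actions on $c_X$. So matching runs belong to systems of the same sizes. ∎

In this case a translation maps single sessions to single sessions of the same role. The equivalence therefore persists even if the intruder is told which agent performs each action.

## 7. Decidability

### 7.1 Well-Typed Protocols, with Equational Theories

**Theorem 7.1.** Over any message algebra with decidable deducibility and static equivalence, trace equivalence of well-typed protocols is decidable.

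*Proof.* Equality of messages is decidable, since $m=m'$ exactly when $(m,m')$ and $(m,m)$ are statically equivalent. Proceed as follows.

1. Compute the finite sets $A_P$ and $A_Q$ as least saturated sets.
2. List $W_P^{\le\ell}$ and $W_Q^{\le\ell}$, trying all parses of each candidate word.
3. Search for a bijection $A_P\to A_Q$ that preserves channels and directions, gives statically equivalent lists of messages, and maps $W_P^{\le\ell}$ onto $W_Q^{\le\ell}$.

Such a bijection extends to a translation, by Lemma 6.1. Conversely, a translation induces such a bijection, since $A_P$ is the set of actions that occur in $W_P$. Theorem 6.5 completes the proof. ∎

The hypothesis holds for subterm convergent theories [AC06], and for exclusive-or, Abelian groups and disjoint combinations of these theories [CD12]. Keys may be compound.

### 7.2 Ping-Pong Protocols, with an Unrestricted Intruder

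Rigidity can also give an algorithm when $K_P$ is infinite. Let messages be words $g_1\cdots g_ra$ over finitely many unary operators $g_i$ and atoms $a$. The intruder has the public atoms and finitely many partial unary operations, such as encryptions and decryptions. Each is given by finitely many rules $pm\mapsto qm$, where $p$ and $q$ are operator words and $m$ is arbitrary.

A *ping-pong protocol* has roles of two kinds. The first is a single output $c_0!t$ on a reserved channel. The second is $c?(pm)\cdot d!(qm)$, where $c,d\ne c_0$ and $m$ ranges over *all* messages. Several roles may accept the same input on the same channel.

**Theorem 7.2.** Trace equivalence of ping-pong protocols is decidable.

*Proof.* These protocols have bounded freshness. Build a graph on $K_P$ and an extra root. The root has an edge labelled $a$ to each public atom $a$, and an edge labelled $c_0$ to each message sent on $c_0$. There is an edge $pm\to qm$ for each rule of an operation, labelled by the operation, and for each role of the second kind, labelled $(c,d)$. This is the graph reachable from the root under a finite prefix-rewriting system. (A rule with empty $p$ is first expanded by the next letter of the message, so that it does not apply to the root.)

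No session starts with an output on $d\ne c_0$. So $c?m\cdot d!m'$ lies in $W_P$ exactly when there is an edge $m\to m'$ labelled $(c,d)$. Likewise, $c_0!t\in W_P$ exactly when the corresponding edge exists. These words and their prefixes generate $W_P$ by interleaving. Hence translations correspond exactly to isomorphisms between the graphs of $P$ and $Q$. Apply Theorem 6.5 and (F4). ∎

## 8. Cut-off & Complexity

### 8.1 A Cut-off for Privacy

**Theorem 8.1.** Let $P$ and $Q$ be well-typed, with $|A_P|,|A_Q|\le N$. If $P\not\approx Q$, there is a distinguishing run with at most
$$C=N\ell\,(2\ell)^{(N+1)^\ell}$$
actions, and hence at most $C$ agents. Moreover:

1. For descriptions of size $s$, we have $C\le2^{2^{\mathrm{poly}(s)}}$. Some descriptions with $O(m)$ symbols need $2^{2^m}-1$ agents.
2. For fixed descriptions with pools of size $k\ge2$, we have $C\le2^{k^{O(1)}}$. One fixed pair needs $2^{k+1}-1$ agents.

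*Proof.* Start with the empty history $u$. While the actions of some $e\in E(u)$ are not saturated, take a role word $x\alpha$ that witnesses this, and replace $u$ by the run $ex\alpha$. Each round adds one distinct action and at most $\ell$ letters. So the loop ends with $|u|\le N\ell$. By Lemma 4.3, every explanation now contains all of $A_P$ or all of $A_Q$, according to its protocol.

Let $I$ be the set of positions at which an action occurs for the first time. It is the same in all explanations, and $|I|\le N$. There are fewer than $(N+1)^\ell$ nonempty words over $I$ of length at most $\ell$. Settle them with Lemma 6.3, in order of increasing length. The result is a history $u^*$ of length at most $C$.

If $u^*$ had explanations in both protocols, the last paragraph of the proof of Theorem 6.5 would give a translation, and so $P\approx Q$. Hence $u^*$ is distinguishing.

The upper estimates follow from $N\le2^{\mathrm{poly}(s)}$ and $N\le k^{O(1)}$ respectively. The lower bounds come from Proposition 5.1. For the first, let $Z$ consist of the terms $\mathsf{senc}(\langle b_1,\dots,b_m\rangle,\kappa)$ with $b_i\in\{0,1\}$, and exclude $z_0$ by a guard. For the second, let $Z$ be a pool of $k$ nonces together with a private constant $z_0$. ∎

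### 8.2 Complexity

Distinguishing runs can thus be doubly exponentially long, and the search in Theorem 7.1 may try doubly exponentially many bijections. Both costs can be avoided in the standard algebra.

Let $S$ be a finite set of terms and $K=\mathsf{DY}(S)$. Call $t\in K$ *composed* if $t=f(t_1,\dots,t_r)$ for a constructor $f$ with all $t_i\in K$, and *opaque* otherwise. The *core* of $S$ is the least set that contains $S$, the public atoms, and the arguments of each of its composed members. It consists of public atoms and subterms of $S$, and is computable in polynomial time.

**Lemma 8.2.** A bijection $S\to S'$ extends to an isomorphism $\mathsf{DY}(S)\to\mathsf{DY}(S')$ if and only if it extends to a bijection of the cores that fixes the public atoms and preserves and reflects the constructor relations $t=f(t_1,\dots,t_r)$.

*Proof.* An isomorphism respects composed terms and their arguments, so it maps one core onto the other.

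For the converse, suppose that a destructor succeeds on elements of $K$. Then its first argument is composed, and the result is one of that term's arguments. For $\mathsf{adec}$, this uses that $k\in K$ implies $\mathsf{pk}(k)\in K$. There are two consequences.

First, the closure of the core under constructors is closed under destructors, and so equals $K$. Thus all opaque terms lie in the core, and they generate $K$ freely under the constructors.

Second, the destructors on $K$ are determined by the constructors on $K$. For instance, $\mathsf{adec}(t,k)=m$ exactly when $t=\mathsf{aenc}(m,\mathsf{pk}(k))$. So a bijection between closures that commutes with constructors and fixes public atoms is an isomorphism.

A bijection of cores as in the statement matches opaque terms with opaque terms. Its restriction to them extends freely to an isomorphism. By induction on terms, this isomorphism agrees with the given bijection on the core. ∎

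**Theorem 8.3.** Over the standard algebra, trace equivalence of well-typed protocols given by descriptions is EXPTIME-complete.

*Proof. Upper bound.* Let $S_P$ be the set of messages in $A_P$. Form a relational structure with two sorts, the core of $S_P$ and the set $W_P^{\le\ell}$. It has a unary predicate for each public atom, and the constructor relations on the core. For each channel $c$, it also has the relation consisting of the triples $(x,m,\,x\cdot c!m)$, and the analogous relation for inputs.

There are $2^{\mathrm{poly}(s)}$ words of length at most $\ell$ over $A_P$, each with $2^{\mathrm{poly}(s)}$ candidate parses. So the structure can be built in time $2^{\mathrm{poly}(s)}$.

An isomorphism between the structures of $P$ and $Q$ fixes the empty word, which is the only word that is never a third component. By induction on length, it acts on words message by message. Every action of $A_P$ occurs in $W_P^{\le\ell}$, so it maps $S_P$ onto $S_Q$. By Lemmas 8.2 and 6.1, it yields a translation. Conversely, a translation restricts to an isomorphism of the structures.

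Relational structures of arity at most three can be encoded as graphs with polynomial overhead. By (F1), the resulting graphs with $2^{\mathrm{poly}(s)}$ vertices can be compared in time $2^{\mathrm{poly}(s)}$.

*Lower bound.* We use (F2), following the secrecy lower bound of [DLMS04]. Encode a fact $R(\bar b)$ as $\mathsf{senc}(\langle0,\bar b\rangle,\kappa_R)$, with $\kappa_R$ private. Each rule becomes a role that receives its body and sends its head, with variables ranging over $\{0,1\}$. Call this protocol $Q$. The encoded facts in $K_Q$ are exactly the derivable ones.

Let $P$ have one more role, which receives the goal on a new channel. If the goal is not derivable, $P$ and $Q$ have the same runs. Otherwise, some run of $P$ uses the new channel and has no match. ∎

## 9. Scope and Limitations

### 9.1 Three Undecidable Variants

**Theorem 9.1.** The following are undecidable for well-typed protocols over the standard algebra, even with two roles, atomic messages and no nonces:

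1. trace inclusion $P\sqsubseteq Q$;
2. trace equivalence when one role is restricted to a single agent;
3. equivalence at each size.

We reduce from (F3). Take a weighted automaton over $\Gamma$, without loss of generality with one initial state. Add a letter $\#$, with transitions from the final states to a new state that then reads every letter. The new transitions have weight $0$. Take the product with a parity bit, so that no transition is a self-loop. Let $q_0$ be the initial state, and let $\omega$ bound the absolute values of the weights.

Let $\sigma_0,\sigma_1,\kappa$ be private atoms, and let $0$ be public. We use the following actions, with a separate channel for each letter, each state and each name shown:

- *starts* $s_i=\mathit{start}!\sigma_i$, for $i=0,1$;
- *heads* $a?\sigma_i$, for $a\in\Gamma\cup\{\#\}$ and $i=0,1$;
- *tokens* $\mathsf{key}=\mathit{key}!\kappa$, $\ \mathsf{cnt}=\mathit{cnt}?\kappa$, and $\tau_q=q!0$ for each state $q$.

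Let $b_a$ be the multiset with one copy of each $\tau_q$, $\omega$ copies of $\mathsf{cnt}$ and, if $a=\#$, one $\mathsf{key}$. For a transition $t$ from $q$ to $q'$ that reads $a$ with weight $d$, put
$$b_t=b_a-\tau_q+\tau_{q'}+d\cdot\mathsf{cnt}.$$
Role $X_0$ performs some $a?\sigma_0$ and then the tokens of $b_a$, in any order. Role $X_1$ performs some $a?\sigma_1$ and then the tokens of $b_t$, in any order, for some $t$ that reads $a$.

Call a word *proper* if every $\mathsf{cnt}$ in it is preceded by a $\mathsf{key}$. Let $\bar x$ be $x$ with $\sigma_0$ replaced by $\sigma_1$. Let $Y$ consist of the words of $\mathsf{Sh}(X_1)$ with at most one extra $\tau_{q_0}$ inserted.

**Lemma 9.2.** The original automaton is universal if and only if $\bar x\in Y$ for every proper $x\in\mathsf{Sh}(X_0)$.

*Proof.* Tokens can be performed in any order. So a word of tokens and heads $a?\sigma_0$ lies in $\mathsf{Sh}(X_0)$ exactly when no prefix uses a token more often than its heads supply it. The same criterion describes $Y$, for some choice of one transition per head, and with the extra $\tau_{q_0}$ added to the supply.

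Suppose that the automaton is universal, and let $x\in\mathsf{Sh}(X_0)$ be proper. Its heads label a path from $q_0$ whose accumulated weight is nonnegative from the first $\#$ onwards. Choose the transitions of this path. After any prefix, if the path is in state $q$ with weight $d$, the supply for $\bar x$ is the supply for $x$ plus $\tau_q+d\cdot\mathsf{cnt}$. So only $\mathsf{cnt}$ could run short, and only before the first $\#$. At that point no $\mathsf{key}$ has occurred, and hence no $\mathsf{cnt}$. Thus $\bar x\in Y$.

Conversely, let $w\in\Gamma^*$. Let $x$ list the heads of $w\#$, each followed by one copy of every $\tau_q$, and then end with $\mathsf{key}$ and $\omega(|w|+1)$ copies of $\mathsf{cnt}$. This is a proper word of $\mathsf{Sh}(X_0)$. Suppose that $\bar x\in Y$, using transitions $t_i$ from $p_i$ to $p_i'$. Counting state tokens just before each subsequent head, and at the end, gives
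$$\tau_{q_0}+\sum_{i\le j}(\tau_{p'_i}-\tau_{p_i})\ \ge\ 0\qquad\text{for every } j.$$
Since $p_i\ne p_i'$, induction gives $p_1=q_0$ and $p_{i+1}=p_i'$. So the $t_i$ form a path that reads $w\#$. Counting $\mathsf{cnt}$ shows that its weight is nonnegative. Hence $w$ has an accepting path of nonnegative weight. ∎

*Proof of Theorem 9.1.* In each case we show that the property holds exactly when the condition of Lemma 9.2 does. Exchanging $\sigma_0$ and $\sigma_1$ is an automorphism of the algebra, so it yields an indistinguishable word.

*(1) Inclusion.* Let $P$ have the roles $s_0$ and $X_0$. Let $Q$ have the roles $s_1\tau_{q_0}$ and $X_1$. A nonempty run $u$ of $P$ begins with $s_0$. Deleting all its starts leaves a proper $x\in\mathsf{Sh}(X_0)$. The channels force any match in $Q$ to be $\bar u$, and $\bar u$ is a run if $\bar x\in Y$. Conversely, $s_0x$ is a run for every proper $x\in\mathsf{Sh}(X_0)$, and $s_1\bar x$ is a run only if $\bar x\in Y$.

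*(2) One single-agent role.* Both protocols have the replicated role $X=X_0\cup X_1$. The single agent performs $s_1\tau_{q_0}$ in $Q$. In $P$, it may instead perform $s_0$. Every run of $Q$ is a run of $P$. The remaining runs of $P$ are the words $s_0x$ with $x\in\mathsf{Sh}(X_0)$ proper. Since $Q$ never reveals $\sigma_0$, the only possible match is $s_1\bar x$. It is a run exactly when $\bar x\in Y$.

*(3) Each size.* Both protocols have the role $X$ and a role $L$. Let $o_1,o_2$ be outputs of $0$ on two new channels. In $Q$, the role $L$ is the set $L_Q$ of all words of length at most $4$ over $\{o_1,o_2,s_0,s_1,\tau_{q_0}\}$ that do not begin with $o_1o_2s_0$. In $P$, it is $L_P=L_Q\cup\{o_1o_2s_0\}$. At each size, every run of $Q$ is a run of $P$. If $n_L=0$, the two systems coincide.

Let $n_L\ge2$. Every interleaving $\alpha_1\cdots\alpha_r$ of $o_1o_2s_0$ with a word of $L_P$ has $r\le7$, and splits into two words of $L_Q$:

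- If it begins with $o_1o_2s_0$, use $o_1s_0\alpha_4\alpha_5$ and $o_2\alpha_6\alpha_7$, omitting absent letters.
- Otherwise, cut it after its third or its fourth letter. The two possible suffixes cannot both begin with $o_1o_2s_0$.

Repeating this, with idle agents counted as empty words, removes every session $o_1o_2s_0$. So the two systems again coincide.

Let $n_L=1$. The additional runs of $P$ have the form $o_1o_2s_0x$ with $x\in\mathsf{Sh}(X_0)$ proper, and every such word occurs for some $n_X$. In a match, the single agent of $L$ must begin with $o_1o_2s_1$. Its one remaining action can only be $\tau_{q_0}$, so the match must be $o_1o_2s_1\bar x$. On both sides, the number of sessions of $X$ is the number of heads. Hence a match of the same size exists exactly when $\bar x\in Y$. ∎

### 9.2 What Remains Outside the Model

Well-typedness excludes type-flaw attacks and bounds the intruder's own nonces. It is a substantial restriction in algebraic theories. It cannot simply be dropped from Theorem 7.1, because secrecy is already undecidable when messages are unbounded [DLMS04]. Agents share no mutable state and no private channels. Pool sizes are part of the input, and nonces are chosen nondeterministically, so the results say nothing about probabilities.

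## 10. Conclusions

When all roles are replicated and freshness is bounded, trace equivalence is an isomorphism problem. For well-typed protocols, this yields decidability without determinacy, for every theory with decidable deduction and static equivalence. For the standard primitives, privacy then has the same complexity as secrecy, although its smallest attacks can involve doubly exponentially many agents.

Two questions remain open. One is whether equivalence can be decided for all pool sizes at once. The other is whether, for tagged protocols and an untyped intruder, the translation of Theorem 6.5 can always be chosen with a finite description.
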